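# HOW MUCH LONG-MEMORY DATA CAN BE DELETED IN FUNCTION ESTIMATION?

Claude

*Autonomous unpublished manuscript*

We determine how much information is lost when only one observation in $m\ge2$ is kept in nonparametric regression with long memory. The errors are stationary Gaussian with a known spectral density that has a regular power-law pole at 0 and is bounded below. The regression function lies in a ball of $B^\sigma_{p,q}$, with $p,q\ge1$ and $\sigma>\max(1/2,1/p)$. We bound from below the Le Cam deficiency of every nonrandom subsample and show that equispaced subsamples attain the bound. The bounds match up to constants, except at two borderline values of $\sigma$, where they match up to logarithms. For sufficiently smooth classes, all but a polynomially small fraction of the data can be deleted with no asymptotic loss. When $p<2$, linear reconstruction can fail where wavelet shrinkage succeeds. The same method gives a sharp smoothness condition for the fractional Gaussian noise model to be asymptotically equivalent to every such regression whose error spectrum differs from the fractional one by a bounded function.

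## 1. Introduction.

Let the data be

$$y_t=f(t/n)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$

where $f$ is unknown and $(\varepsilon_t)$ is a centered stationary Gaussian sequence with known covariance $R(t)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{it\lambda}g(\lambda)\,d\lambda$. We impose long memory in the spectral form

$$g(\lambda)\asymp|\lambda|^{-\beta},\qquad |g'(\lambda)|\lesssim|\lambda|^{-\beta-1},\qquad 0<|\lambda|<\pi,\tag{2}$$

with $0<\beta<1$. Here $\lesssim$ means inequality up to a constant factor and $\asymp$ means inequality in both directions. Put $\alpha=1-\beta$ and $H=1-\alpha/2$. Fractional Gaussian noise with $H>1/2$ and invertible long-memory FARIMA processes satisfy (2).

Hall and Hart (1990) found that long memory slows the estimation of $f$. Wang (1996) obtained the minimax rates over Besov balls by passing to a fractional Gaussian noise model, and Johnstone and Silverman (1997) and Johnstone (1999) gave adaptive versions. Wang also proposed to select thresholds by cross-validation on subsamples made of every $m$th observation. His aim was to weaken the dependence, and he warned that a large $m$ would leave too few data. This paper asks how far that deletion, and the approximation by fractional noise, can be pushed.

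For independent data, the value of additional observations was studied by Le Cam (1974), Mammen (1986) and Low and Zhou (2007). Axelrod et al. (2020, 2024) showed that a $d$-dimensional Gaussian sample can be enlarged, or restored after deletion, only by a fraction of order $d^{-1/2}$. For $s$-sparse means the fraction is $(s\log d)^{-1/2}$. Under long memory, Percival (1985) observed that decimation costs the sample mean no asymptotic efficiency. The closest result on whole experiments is due to Schmidt-Hieber (2014). He proved that regression with exactly fractional Gaussian errors, $H\ge1/2$, is asymptotically equivalent to Wang's model over Sobolev-type ellipsoids of smoothness above $1/2$ [see also Carter (2009) and Dette and Kroll (2022)]. We know of no earlier determination of the deficiency of a subsample under long memory.

We find the order of this deficiency for all $2\le m\le n$, up to logarithms in borderline cases. We also treat two restricted ways of restoring the data, imputation and linear reconstruction. The largest harmless $m$ has three regimes. They are governed by dense signals, by one spike at an unknown location, and by one barely detectable oscillation.

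The difficulty is that the information in a subsample must be compared with that in the full sample to a vanishing relative error. The wavelet–vaguelette argument of Wang (1996) compares experiments only up to constant factors. We use instead a regularity estimate for the inverse covariance matrix and a triangular correction along the wavelet levels. The lower bound iterates a hypothetical reconstruction until it produces an impossible amount of information.

Sections 2 and 3 state the results for subsamples and for the fractional noise model. Section 4 estimates the lost Fisher information. Sections 5 and 6 prove the upper and lower bounds, and Section 7 returns to cross-validation.

## 2. The subsampled regression model.

**2.1. Wavelets.** Let $\mathscr F$ be a ball centered at 0 in $B^\sigma_{p,q}[0,1]$, where throughout

$$1\le p,q\le\infty,\qquad \sigma>\max(1/2,1/p).\tag{3}$$

Write

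$$p_-=\min(p,2),\qquad \sigma'=\sigma+1/2-1/p_->1/2,\qquad a=\sigma'-\beta/2 .$$

We use the interval wavelets of Cohen, Daubechies and Vial (1993), with regularity above $\max(\sigma,1)$. Their approximation spaces $V_j$, $j\ge j_0$, have dimension $2^j$. Let $W_{j_0}=V_{j_0}$ and $W_j=V_j\ominus V_{j-1}$ for $j>j_0$, and let $\Pi_j$ project onto $W_j$. The $L^2$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

We have $\|h'\|\lesssim2^j\|h\|$ on $V_j$. For $f\in\mathscr F$, the coefficients of $\Pi_jf$ have $\ell^{p_-}$ norm $\lesssim2^{-j\sigma'}$. Constants may depend on $g$, $\mathscr F$ and the wavelets, but not on $n$, $m$ or the subsample.

**2.2. Measures of loss.** For a nonrandom $S\subset\{1,\dots,n\}$, let $P_f$ and $P_f^S$ be the laws of $y$ and $y_S=(y_t)_{t\in S}$. The deficiency of the subsample is

$$\Delta(S)=\inf_K\sup_{f\in\mathscr F}\mathrm{TV}(KP_f^S,P_f),$$

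where $K$ ranges over Markov kernels. If $\Delta(S)\to0$, every risk attainable from $y$ under a uniformly bounded loss is asymptotically attainable from $y_S$.

Define $\Delta_I(S)$ by allowing only imputations, that is, kernels which leave $y_S$ unchanged. This is a version of the insufficiency of Le Cam (1974). Define $\Delta_L(S)$ by allowing only linear kernels $y_S\mapsto\Gamma y_S+\xi$, with $\xi$ an independent Gaussian vector. Let $S_m$ be any residue class modulo $m$ in $\{1,\dots,n\}$.

**2.3. Asymptotics of the loss.** For $\nu\in\{1,1/2\}$ set

$$m_\nu=\begin{cases}n^{\{2\sigma\beta-\alpha/(2\nu)\}/(2\sigma+\alpha)},& a>2\nu\beta/p_-,\\[2pt] n^{\beta(2\sigma'-1)/(2\sigma'-\beta)}(\log n)^{\beta/(2a)-1/(2\nu)},&\nu\beta<a<2\nu\beta/p_-,\\[2pt] n^{\beta(2\sigma'-1)/(2\sigma'-\beta)},&a<\nu\beta,\end{cases}\tag{4}$$

and

$$\rho_\nu=\min\big\{1,\ (m/m_\nu)^{\min(\nu,\,a/\beta)}\big\}.$$

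The middle case requires $p<2$. We call $a=\nu\beta$ and $a=2\nu\beta/p_-$ *borderline*. At these values the powers of $n$ in the adjacent cases agree, and $m_\nu$ denotes that common power. Let $m_L$ and $\rho_L$ be $m_1$ and $\rho_1$ computed with $(\sigma',2)$ in place of $(\sigma,p)$. Their only borderline value is $a=\beta$.

**THEOREM 1.** *Assume (2) and (3). Let $n$ be large and $2\le m\le n$.*

(i) *Every $S$ with at most $\lceil n/m\rceil$ elements satisfies*

$$\Delta(S)\gtrsim\rho_1,\qquad \Delta_I(S)\gtrsim\rho_{1/2},\qquad \Delta_L(S)\gtrsim\rho_L.$$

(ii) *Equispaced subsamples satisfy*

$$\Delta(S_m)\lesssim\rho_1,\qquad \Delta_I(S_m)\lesssim\rho_{1/2},\qquad \Delta_L(S_m)\lesssim\rho_L.$$

*When $a$ is borderline for one of the three quantities, its bounds are asserted only up to a power of $\log n$.*

Away from the borderline values, therefore, a subsample of size $\lceil n/m\rceil$ can be asymptotically equivalent to the whole sample if and only if $m=o(m_1)$.

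For $\alpha=1/2$, $\sigma=2$ and $p=1$, the three critical spacings are

$$m_1=n^{7/18},\qquad m_L=n^{5/14},\qquad m_{1/2}=n^{1/3}.$$

For $\alpha=0.9$, $\sigma=2.5$ and $p=1$, every fixed $m$ is harmless, yet no linear kernel restores the data from any half of them. The advantage of nonlinear methods found by Wang (1996) thus extends from estimates to the comparison of experiments.

## 3. Limits of the fractional noise approximation.

Let $B_H$ be fractional Brownian motion with stationary increments and $\operatorname{Var}B_H(1)=1$. The sequence $\xi_t=B_H(t)-B_H(t-1)$ has a spectral density $g_H=c_H|\lambda|^{-\beta}+O(1)$ satisfying (2). Wang's approximating model is

$$Y(dx)=f(x)\,dx+n^{H-1}B_H(dx),\qquad x\in[0,1].\tag{5}$$

He used it to transfer minimax rates. The next result shows when it can replace (1) in all decision problems with bounded loss. Let $\Delta_n$ be the Le Cam distance between (1) and (5) over $\mathscr F$, that is, the larger of the two deficiencies.

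**THEOREM 2.** *Assume (3), and evaluate $\rho_1$ at $m=2$.*

(i) *If (2) holds and $g-g_H$ is bounded, then $\Delta_n\lesssim\rho_1$.*

(ii) *The errors $\varepsilon_t=2^{\alpha/2}\xi_{2t}$ satisfy these conditions, and for them $\Delta_n\gtrsim\rho_1$.*

*For borderline $a$, both bounds are asserted up to a power of $\log n$. In all cases, $\Delta_n\to0$ for every $g$ as in* (i) *if and only if*

$$\sigma>\frac{\alpha}{4\beta}=\frac{1-H}{2(2H-1)}.$$

The required smoothness tends to infinity as $H\downarrow1/2$. So the threshold $1/2$ of Schmidt-Hieber (2014) does not extend to errors that merely have the same covariance asymptotics as fractional Gaussian noise. The minimax rates of Wang (1996) are not contradicted.

## 4. Information in a subsample.

Identify a function $h$ with the vector $(h(t/n))_{t\le n}$. Let $\Sigma$ be the covariance matrix of the errors and $Q=\Sigma^{-1}$. Put

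$$I(h)=h^TQh,\qquad I_S(h)=h_S^T(\Sigma_{SS})^{-1}h_S,\qquad \Lambda=I-I_S .$$

The Kullback–Leibler divergence between $P_f$ and $P_{f+h}$ is $I(h)/2$. Their conditional laws given $y_S$ are Gaussian with a common covariance and divergence $\Lambda(h)/2$. Since $g\gtrsim1$, we have $I(h)\lesssim|h|^2$. Completing the square and applying the Cauchy–Schwarz inequality gives

$$\Lambda(h)=\min_{\operatorname{supp}w\subset S}(Qh-w)^T\Sigma(Qh-w)\ \ge\ \frac{\langle Qh,v\rangle^2}{I(v)}\tag{6}$$

for each $v\neq0$ vanishing on $S$.

**4.1. The inverse covariance matrix.** For a sequence $F$ on $\mathbb Z$, let

$$\hat F(\lambda)=\sum_tF(t)e^{it\lambda},\qquad \omega(\lambda)=|\lambda|+1/n,\qquad \|F\|_s^2=\frac1{2\pi}\int\omega^{2s}|\hat F|^2 .$$

Here $|\lambda|$ is the distance to 0 on the circle.

**LEMMA 1.** *If $F=h$ on $\{1,\dots,n\}$, then $I(h)^{1/2}\lesssim\|F\|_{\beta/2}$ and $|Qh|\lesssim\|F\|_\beta$.*

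PROOF. Extend $u=Qh$ by zero. Then $\|u\|_{-\beta/2}^2\lesssim I(h)=\langle u,F\rangle\le\|u\|_{-\beta/2}\|F\|_{\beta/2}$. Hence

$$\|u\|_{-\beta/2}\lesssim I(h)^{1/2}\lesssim\|F\|_{\beta/2}\le n^{\beta/2}\|F\|_\beta.\tag{7}$$

For the second bound we localize to a half-line. Let $G$ be the Fourier multiplier with symbol $g_n(\lambda)=g(\max(|\lambda|,1/n))$, so that $g_n\asymp\omega^{-\beta}$ and $|g_n'|\lesssim\omega^{-\beta-1}$. Let $\chi(t)=\chi_0(t/n)$, where $\chi_0$ is smooth, supported in $(-1,1)$ and equal to 1 on $[0,2/3]$. We have

$$|\hat\chi(\lambda)|\lesssim n(1+n|\lambda|)^{-6},\qquad \omega(\lambda)\le\omega(\mu)(1+n|\lambda-\mu|).$$

Young's inequality gives $\|\chi F\|_\beta\lesssim\|F\|_\beta$. The mean value theorem gives

$$\omega(\lambda)^\beta|g_n(\lambda)-g_n(\mu)|\lesssim\{n\omega(\mu)\}^{-1}(1+n|\lambda-\mu|)^4 .$$

By Young's inequality again,

$$\|G(\chi u)-\chi Gu\|_\beta\lesssim n^{-1}\|u\|_{-1}\le n^{-\beta/2}\|u\|_{-\beta/2}.$$

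The transform of $z=R*u-Gu$ is supported in $|\lambda|\le1/n$. By Cauchy–Schwarz its $L^1$ norm is $\lesssim n^{(\beta-1)/2}I(h)^{1/2}$. Since $\|\omega^\beta\hat\chi(\cdot-\mu)\|_{L^2}\lesssim n^{1/2-\beta}$ for $|\mu|\le1/n$, we get $\|\chi z\|_\beta\lesssim n^{-\beta/2}I(h)^{1/2}$.

Now $\chi\cdot(R*u)=\chi F$ on $t\ge1$. With $v=\chi u$, it follows that $Gv$ agrees on $t\ge1$ with

$$F_1=\chi F-\chi z+G(\chi u)-\chi Gu,$$

and $\|F_1\|_\beta\lesssim\|F\|_\beta$ by (7).

We solve this equation by Wiener–Hopf factorization. Write $g_n=|\zeta|^2$ with $\zeta$ outer, so that $\zeta$ and $1/\zeta$ are bounded and have only nonnegative frequencies. The function $(\hat F_1-g_n\hat v)/\bar\zeta$ has only frequencies $\le0$. Hence $\zeta\hat v=P_+(\hat F_1/\bar\zeta)$, where $P_+$ projects onto frequencies $\ge1$.

The norm of $P_+$ on a weighted $L^2$ space is bounded in terms of the $A_2$ constant of the weight [Hunt, Muckenhoupt and Wheeden (1973)]. As $\beta<1$, the weights $\omega^\beta$ have bounded $A_2$ constants. Therefore

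$$|v|^2\lesssim\int|\zeta\hat v|^2\omega^\beta\lesssim\int|\hat F_1|^2g_n^{-1}\omega^\beta\lesssim\|F\|_\beta^2 .$$

This bounds $u$ on $[1,2n/3]$. The reflection $t\mapsto n+1-t$ bounds the rest. □

If $v(t)=U(t)-U(t-1)$ with $U$ finitely supported, then (2) gives, for $\kappa>0$,

$$\int_{|\lambda|\le\kappa}|\hat v|^2g\lesssim\kappa^{2-\beta}|U|^2,\qquad\int_{|\lambda|>\kappa}|\hat v|^2g\lesssim\kappa^{-\beta}|v|^2.\tag{8}$$

The second inequality holds for every $v$.

**LEMMA 2.** *For $S=S_m$, $\Lambda(h)\lesssim m|Qh|^2$.*

PROOF. Split $\{1,\dots,n\}$ into intervals of length less than $2m$, each containing one point of $S$. At that point let $w$ equal the sum of $u=Qh$ over the interval, and let $w=0$ off $S$. Then $|w|^2\le2m|u|^2$, and the partial sums $U$ of $u-w$ satisfy $|U|^2\lesssim m^2|u|^2$.

Apply (8) with $\kappa=1/m$. The low frequencies of $u-w$ and the high frequencies of $u$ each contribute $\lesssim m^\beta|u|^2$ to the quadratic form in (6). Since $|\hat w|$ has period $2\pi/m$,

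$$\int_{|\lambda|>1/m}|\hat w|^2g\lesssim\frac{|w|^2}m\sum_{l=1}^m(m/l)^\beta\lesssim m|u|^2.\qquad\square$$

**4.2. Information at each wavelet level.** Set

$$r_j=(2^j/n)^\beta,\qquad\tau_j^2=(nr_j)^{-1},\qquad b_k=n^{\alpha/2}k^{-a}.$$

**LEMMA 3.** *For $2^j\le n$ and $h\in V_j$,*

$$I(h)\lesssim\|h\|^2/\tau_j^2,\qquad|Qh|^2\lesssim r_j\|h\|^2/\tau_j^2.\tag{9}$$

*These bounds persist if point values are replaced by the averages $\bar h(t)=n\int_{(t-1)/n}^{t/n}h$. Moreover, there is $c_0>0$ such that, for $2^j\le c_0n$ and $h\in V_j$,*

$$\max_{i\le j}\|\Pi_ih\|/\tau_i\lesssim I(h)^{1/2}.\tag{10}$$

PROOF. Reflect $h$ about 0 and 1, multiply by a fixed smooth cutoff, and take point values or averages. This gives an extension $F$ with

$$|F|^2\lesssim n\|h\|^2,\qquad\sum_t|F(t+1)-F(t)|^2\lesssim4^j\|h\|^2/n.$$

Hölder's inequality yields $\|F\|_s^2\lesssim n(2^j/n)^{2s}\|h\|^2$ for $0\le s\le1$. Lemma 1 now gives (9).

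For $v\in W_i$, let $u(t)=\int_{(t-1)/n}^{t/n}v$, so that $|u|^2\le\|v\|^2/n$. If $i>j_0$, the primitive of $v$ vanishes at 0 and 1 and has norm $\lesssim2^{-i}\|v\|$. Its samples $U$ satisfy $|U|^2\lesssim n4^{-i}\|v\|^2$. Thus (8) with $\kappa=2^i/n$ gives $u^T\Sigma u\lesssim\tau_i^2\|v\|^2$. For $i=j_0$ the same bound follows by using $|\hat u|\le\|v\|$ at low frequencies.

Let $h^*$ equal $h(t/n)$ on $((t-1)/n,t/n]$. Since $\int vh^*=\langle u,h\rangle$, Cauchy–Schwarz gives $\|\Pi_ih^*\|\lesssim\tau_iI(h)^{1/2}$. If $X$ is the left side of (10), then

$$\|h-h^*\|\le\|h'\|/n\lesssim\sum_{l\le j}(2^l/n)\tau_lX\lesssim(2^j/n)\tau_jX.$$

As $\tau_j\le\tau_i$, we obtain $X\lesssim I(h)^{1/2}+c_0X$. A small $c_0$ gives (10). □

Suppose a seminorm is $\lesssim r_i^{1/2}\|h\|/\tau_i$ on each $V_i$, $i\le j$, where $2^j\le c_0n$. Summing over levels and using (10) shows that it is $\lesssim\{r_jI(h)\}^{1/2}$ on $V_j$. We call this the *summation rule*. With Lemma 2 it gives, for $S=S_m$,

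$$0\le\Lambda(h)\lesssim mr_jI(h),\qquad h\in V_j,\quad2^j\le c_0n.\tag{11}$$

Also, for $f\in\mathscr F$ and $2^J\le n$,

$$I\Big(\sum_{j>J}\Pi_jf\Big)^{1/2}\lesssim b_{2^J}.\tag{12}$$

Indeed, a level with $2^j\le n$ contributes $\lesssim b_{2^j}$ by (9). At finer levels each wavelet meets $O(1)$ design points, so $I(\Pi_jf)\lesssim2^j\|\Pi_jf\|^2$. These levels contribute $\lesssim n^{1/2-\sigma'}=b_n$ in total.

## 5. Reconstruction by wavelet shrinkage.

For real $1\le k\le n$ define

$$\eta_k=\min\{1,m(k/n)^\beta\},\qquad L_k=\log(e+k/b_k^{p_-}),\qquad d_k=\min\{k,\ b_k^2,\ b_k^{p_-}L_k^{1-p_-/2}\}.$$

At frequency $k$, $\eta_k$ is the fraction of information lost and $d_k$ is the effective dimension.

**5.1. A triangular correction.** The next lemma corrects the covariance of an observation while moving its coarse components very little.

**LEMMA 4.** *Let $A,A'$ be positive definite quadratic forms on $V_J$ with $|A-A'|\le e_jA$ on $V_j$ and $e_j\le1/2$, for $j_0\le j\le J$. There is a linear map $B$ on $V_J$ such that $A(Bh)=A'(h)$ and*

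$$A(Bh-h)^{1/2}\le3\Big(\sum_{i\le j}e_i\Big)A(h)^{1/2},\qquad h\in V_j.$$

PROOF. We use a block Cholesky factorization. Put $V_{j_0-1}=\{0\}$ and suppose $B:V_{j-1}\to V_{j-1}$ has been defined. Let $U_j$ be the $A$-orthogonal complement of $V_{j-1}$ in $V_j$, and let $P$ be the $A'$-orthogonal projection onto $V_{j-1}$.

For $h\in U_j$, the associated bilinear forms satisfy $A'(Ph)=(A'-A)(h,Ph)$. Hence $A'(Ph)\le2e_j^2A(h)$. Also, $A'(h-Ph)=\min_{v\in V_{j-1}}A'(h-v)$ lies between $(1-e_j)A(h)$ and $(1+e_j)A(h)$. It therefore equals $A(Eh)$ for an operator $E$ on $U_j$ within $e_j$ of the identity in the $A$-norm.

Set $Bh=BPh+Eh$. For $v\in V_{j-1}$,

$$A(B(v+h))=A'(v+Ph)+A'(h-Ph)=A'(v+h).$$

Moreover $A(Bh-h)^{1/2}\le3e_jA(h)^{1/2}$ on $U_j$. Summing over $U_i$, $i\le j$, finishes the proof. □

**5.2. Upper bounds for subsamples.** Let $J$ be the largest $j\ge j_0$ with $mr_j\le c_1$, where $c_1$ is a small constant. If there is no such $j$, then $\eta_1\asymp d_1=1$ and the bounds below are trivial.

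Otherwise $\eta_{2^J}\asymp1$. By (12), projecting $f$ onto $V_J$ changes $P_f$ and $P_f^S$ in total variation by $\lesssim\min(1,b_{2^J})$. This is bounded by a multiple of the term $k=2^J$ in each sum below. So we may assume $f\in V_J$.

By sufficiency, the two experiments then observe a Gaussian element of $V_J$ with mean $f$ and information form (inverse covariance) $I$ or $I'=I_S$. We use only the consequence

$$|I-I'|\lesssim mr_jI\quad\text{on }V_j,\qquad j\le J,\tag{13}$$

of (11). Choose $c_1$ so small that $2^J\le c_0n$ and $|I-I'|\le I/10$.

We center the correction at a preliminary estimate, as in Le Cam (1974). Adding and subtracting an independent copy of the noise splits the observation with information $I'$ into independent $X_1,X_2$, each with information $I'/2$. By (10) and duality, each level-$j$ coefficient of $X_1$ has variance at most $C^2\tau_j^2$.

Soft-threshold these coefficients at $0$, $\infty$ or $C\tau_j(2L_k)^{1/2}$, where $k=2^j$. In units of $\tau_j^2$, the first two choices have total risk $\lesssim k$ and $\lesssim b_k^2$. For the third, note that thresholding $\theta+z$ at $\lambda$ has error at most $\min(|\theta|,2\lambda)+(|z|-\lambda)_+$. With coefficients $\theta_l$ in units of $\tau_j$, the risk is therefore

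$$\lesssim ke^{-L_k}+\sum_l\min(\theta_l^2,L_k)\lesssim b_k^{p_-}L_k^{1-p_-/2},$$

as in Donoho and Johnstone (1994). The best choice at each level gives $\hat f\in V_J$ with

$$E\|\Pi_j(\hat f-f)\|^2\lesssim\tau_j^2d_{2^j}.\tag{14}$$

Apply Lemma 4 to $A=I-I'/2$ and $A'=I'/2$, with $e_j\asymp mr_j$, and set

$$X_3=\hat f+B(X_2-\hat f).$$

Given $X_1$, this is Gaussian with information $A$ and mean $f+(B-\mathrm{Id})(f-\hat f)$. If the mean were $f$, the information-weighted average of $X_1$ and $X_3$ would be exactly an observation with information $I$. By Pinsker's inequality, the error in total variation is at most $\{EA((B-\mathrm{Id})(f-\hat f))\}^{1/2}$. Splitting $f-\hat f$ into levels and using Lemma 4, (9) and (14), we get

$$\Delta(S_m)\lesssim\sum_k\eta_kd_k^{1/2}.\tag{15}$$

Such sums run over $k=1,2,4,\dots\le n$.

If only the thresholds $0$ and $\infty$ are used, every step is a linear kernel. So (15) holds for $\Delta_L$ with $\min(k,b_k^2)$ in place of $d_k$. This is the value of $d_k$ for the parameters $(\sigma',2)$.

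For imputation, draw the missing data from $P_{\hat f}(\cdot\mid y_S)$. The divergence between the joint laws is at most $E\Lambda(\hat f-f)/2$. Lemma 2, (9) and (14) give

$$\Delta_I(S_m)\lesssim\sum_k\eta_k^{1/2}d_k^{1/2}.\tag{16}$$

**5.3. Evaluation of the sums.** We claim that, away from borderline values,

$$\min\Big(1,\sum_k\eta_k^\nu d_k^{1/2}\Big)\asymp\min\Big(1,\max_{1\le k\le n}\eta_k^\nu d_k^{1/2}\Big)\asymp\rho_\nu.\tag{17}$$

The equations $b_k^{p_-}=k$ and $b_k=1$ have the solutions $K_0=n^{\alpha/(2\sigma+\alpha)}$ and $K_1=n^{\alpha/(2a)}$, with $K_0<K_1<n$. For $p<2$, let $K_*\asymp K_1(\log n)^{-1/(2a)}$ solve $b_k^2=L_k$. For $p\ge2$, let $K_*=K_0$. Then

$$d_k\asymp\begin{cases}k,&k\le K_0,\\ b_k^p\{1+\log(k/K_0)\}^{1-p/2},&K_0<k\le K_*,\\ b_k^2,&k>K_*.\end{cases}$$

On these ranges, $x_k=\{m(k/n)^\beta\}^\nu d_k^{1/2}$ behaves like a power of $k$, apart from the displayed logarithm. The exponents are $\nu\beta+1/2$, $\nu\beta-ap/2$ and $\nu\beta-a$.

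In the first two cases of (4), $\sum_kx_k$ is of the order of its peak, which is at $K_0$ and $K_*$, respectively. At the peak, $x_k\asymp(m/m_\nu)^\nu$ and $d_k\ge1$, so (17) follows.

In the third case $m_\nu=(n/K_1)^\beta$. If $m>m_\nu$, the term at $K_1$ is of order 1. Otherwise $\eta_k^\nu d_k^{1/2}$ increases geometrically up to $k=nm^{-1/\beta}\ge K_1$ and then decreases geometrically. Its peak is $b_k=(m/m_\nu)^{a/\beta}$, which again gives (17).

At a borderline value one exponent vanishes, and the same calculation gives (17) up to powers of $\log n$. Theorem 1(ii) follows.

**5.4. Proof of Theorem 2(i).** For $N=2^ln$, the $N$ equispaced increments of (5) have information

$$I^{(N)}(h)=(n/N)^\alpha\,\bar h^T\Sigma_{H,N}^{-1}\bar h.$$

Here $\Sigma_{H,N}$ is the covariance of $\xi_1,\dots,\xi_N$, and the averages are over $N$ cells. These forms increase to the information form $I'$ of (5). By (9) at sample size $N$, $I'(h)\lesssim\|h\|^2/\tau_j^2$ on every $V_j$. Hence (12) holds for $I'$.

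As in (6), with $u=\Sigma_{H,2N}^{-1}\bar h$,

$$I^{(2N)}(h)-I^{(N)}(h)=\{n/(2N)\}^\alpha\min_w(u-w)^T\Sigma_{H,2N}(u-w),$$

where $w$ is constant on consecutive pairs. Take $w$ to be the pairwise average of $u$. By (8) with $\kappa=1$, the minimum is $\lesssim|u|^2$. Applying (9) and summing over $N$ gives

$$0\le I'(h)-I^{(n)}(h)\lesssim r_j\|h\|^2/\tau_j^2,\qquad h\in V_j,\quad 2^j\le n.$$

Next, with $u=Qh$ and $\bar u=\Sigma_{H,n}^{-1}\bar h$,

$$I^{(n)}(h)-I(h)=(\bar h-h)^T(\bar u+u)+u^T(\Sigma-\Sigma_{H,n})\bar u .$$

The matrix $\Sigma-\Sigma_{H,n}$ has bounded norm because $g-g_H$ is bounded. Each of $|u|$, $|\bar u|$ and $|\bar h-h|$ is $\lesssim r_j^{1/2}\|h\|/\tau_j$ on $V_j$. This follows from (9) and $|\bar h-h|^2\le\|h'\|^2/n$.

The summation rule now gives (13) with $m=2$. The proof of (15) applies in both directions, since it remains valid with $I$ and $I'$ interchanged. Thus $\Delta_n$ obeys the bound in (15), and (17) applies. □

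## 6. Lower bounds for arbitrary subsamples.

**6.1. Signals on which information is lost.**

**LEMMA 5.** *Let $n$ be large, let $S$ have at most $\lceil n/m\rceil$ elements, and let $1\le k\le n$. There are functions $\phi_1,\dots,\phi_{k'}$, with $k'\asymp k$, such that every $h=\sum_l\theta_l\phi_l$ satisfies*

$$I(h)\asymp|\theta|^2,\qquad\Lambda(h)\gtrsim\eta_kI(h).$$

*Moreover, $h\in\mathscr F$ whenever*

$$|\theta|_p\le c\,b_kk^{1/p-1/p_-}.\tag{18}$$

PROOF. Let $\phi(x)=\phi_0(x)\sin(\Omega x)$. Here $0\le\phi_0\le1$ is smooth, even, supported in $(-1,1)$ and equal to 1 on $[-0.9,0.9]$, and $\Omega$ is a large multiple of $\pi$. Until $\Omega$ is fixed below, the constants in the estimates for $h$ do not depend on it.

Take an integer $\ell$ with $\ell_0\le\ell\le n/200$, where $\ell_0\ge\Omega$ is sufficiently large in terms of $\Omega$. Divide the design into cells of $2\ell$ points with centers $\ell,3\ell,\dots$, discarding at most $n/100$ points. By Markov's inequality, $S$ has density at most $\min(3/m,0.65)$ in at least one fifth of the cells. Let $t_l$ be the centers of these cells, and put

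$$h(x)=\sum_l\theta_l\,\phi\{(nx-t_l)/\ell\}.$$

Let $v$ be the vector $h$ with its entries in $S$ set to zero. We have $|\phi|>0.1$ on at least 80% of the points of a cell. Therefore

$$|v|^2\asymp|h|^2\asymp\ell|\theta|^2,\qquad|h_S|^2\lesssim\ell|\theta|^2/m.\tag{19}$$

We show that $h$ is almost an eigenvector of $Q$. Put $\gamma=g(\Omega/\ell)$ and $x=\ell|\lambda|$. The sequence $\phi(t/\ell)$ is odd and has a smooth envelope, so its transform is bounded by

$$C\ell\min(1,x)(1+|x-\Omega|)^{-4}.$$

Use the derivative bound in (2) for $x\ge\Omega/2$ and the size bound for $x<\Omega/2$. In both cases

$$\omega(\lambda)^\beta|\gamma-g(\lambda)|\min(1,x)\lesssim\Omega^{-1}(1+|x-\Omega|)^2.$$

The integral of $|\sum_l\theta_le^{it_l\lambda}|^2$ over any arc of length $\pi/\ell$ is $\pi|\theta|^2/\ell$. Summing over arcs gives $\|\gamma h-R*h\|_\beta^2\lesssim\Omega^{-2}\ell|\theta|^2$. By Lemma 1,

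$$|\gamma Qh-h|\lesssim\Omega^{-1}|h|.\tag{20}$$

Fix $\Omega$ so large that (19) and (20) give $\gamma\langle Qh,v\rangle\asymp\gamma I(h)\asymp\ell|\theta|^2$. Now $\gamma\asymp\ell^\beta$, and

$$I(v)\lesssim I(h)+|h_S|^2\lesssim(1+\ell^\beta/m)I(h).$$

By (6), $\Lambda(h)\gtrsim\min(1,m\ell^{-\beta})I(h)$.

Choose $\ell\asymp n/k$. The bumps are smooth and have disjoint supports, so the Besov norm of $h$ is $\lesssim k^{\sigma-1/p}|\theta|_p$. Multiplying each bump by $\ell^{-\alpha/2}$ gives the required $\phi_l$. □

**6.2. A small change of noise level.** For a finite Euclidean set $\Theta$, let $\mathscr G_t$ be the experiment that observes $Y_t=\sqrt t\,\theta+Z$, with $\theta\in\Theta$ and $Z$ standard normal. Write $\delta(s,t)$ for the deficiency of $\mathscr G_s$ relative to $\mathscr G_t$. Axelrod et al. (2024) prove bounds of the following kind for unrestricted and sparse means. We need a version for bounded packings.

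**LEMMA 6.** *Suppose $\Theta$ has $M\ge2$ points and*

$$\kappa D^2\le|\theta-\theta'|^2\le D^2\le(\log M)/10\qquad\text{for }\theta\ne\theta'.$$

*Then $\delta(1-\eta,1)\ge c(\kappa)\min(1,\eta D)$ for $0<\eta\le1/2$.*

PROOF. Let $C_1\ge1$ be a large constant depending on $\kappa$. Suppose first that $D\le C_1$. Two points have total variation distance $2\Phi(\sqrt t|\theta-\theta'|/2)-1$ in $\mathscr G_t$. This increases by $\gtrsim\eta D$ between $t=1-\eta$ and $t=1$, and the deficiency is at least half the increase.

Now let $D>C_1$ and $t=1+C_1/D\le2$. Give $\theta$ the uniform prior. Let $i_s(\theta,y)$ be the log likelihood ratio of $\theta$ to the mixture in $\mathscr G_s$, and put $\mu_s(\theta)=E_\theta i_s(\theta,Y_s)$. As a function of $Z$, $i_s(\theta,Y_s)$ is $\sqrt sD$-Lipschitz. Its variance given $\theta$ is thus at most $sD^2$.

The chain rule and convexity of the divergence give

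$$0\le\mu_t(\theta)-\mu_1(\theta)\le(t-1)D^2/2.$$

For $s\le2$, Fano's inequality shows that any decoder of $\theta$ errs with probability at least $1/2$. So the Bayes squared error is at least $\kappa D^2/8$. The derivative of the mutual information $E\mu_s(\theta)$ is half this error [Guo, Shamai and Verdú (2005)]. Hence $E(\mu_t-\mu_1)\ge\kappa(t-1)D^2/16$. With $u=\kappa C_1D/96$, the two bounds imply

$$P\{\mu_t(\theta)-\mu_1(\theta)\ge3u\}\ge\kappa/16.$$

Define the list $\mathcal C(x)=\{\theta:i_t(\theta,x)\ge\mu_1(\theta)+2u\}$. Chebyshev's inequality gives

$$P\{\theta\in\mathcal C(Y_t)\}\ge\kappa/16-2D^2/u^2.$$

Let $X$ be any randomization of $Y_1$. Since $M^{-1}\sum_\theta e^{i_t(\theta,x)}=1$, we have $M^{-1}\sum_{\theta\in\mathcal C(x)}e^{\mu_1(\theta)}\le e^{-2u}$. The posterior given $(Y_1,X)$ is $M^{-1}e^{i_1(\theta,Y_1)}$. Splitting according to whether $i_1\le\mu_1+u$ gives

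$$P\{\theta\in\mathcal C(X)\}\le e^{-u}+D^2/u^2.$$

For large $C_1$ we conclude that $\delta(1,t)\ge\kappa/32$.

Finally, $\mathscr G_{s+s'}$ is equivalent to independent observations from $\mathscr G_s$ and $\mathscr G_{s'}$. Thus $\delta(s,s+\eta)\le\delta(1-\eta,1)$ for $s\ge1-\eta$. The triangle inequality yields

$$\kappa/32\le\delta(1,t)\le\lceil C_1/(\eta D)\rceil\,\delta(1-\eta,1).\qquad\square$$

**6.3. Proof of Theorem 1(i).** Fix $k$ and use the functions of Lemma 5. For $1\le s\le k'$, the Varshamov–Gilbert bound gives $M\ge2$ binary vectors with at most $s$ ones, Hamming distances $\gtrsim s$, and $\log M\gtrsim s\log(ek'/s)$ [see Massart (2007), Chapter 4]. Multiply them by $cx$, with $c$ small and $(s,x)$ given by the first applicable line below.

- If $p\ge2$ or $b_k^p\ge k$, take $s=k'$ and $x=(d_k/k)^{1/2}$.
- If $b_k^2\le L_k$, take $s=1$ and $x=d_k^{1/2}$.
- Otherwise take $s=\min(k',\lceil b_k^pL_k^{-p/2}\rceil)$ and $x=L_k^{1/2}$.

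In each case (18) holds, all squared distances are of order $c^2d_k$, and $\log M\gtrsim d_k$. In $I$-orthonormal coordinates, the resulting subset of $\mathscr F$ satisfies the conditions of Lemma 6 with $D^2\asymp d_k$ and $\kappa\asymp1$.

On the span of the $\phi_l$, the full sample is equivalent to $\mathscr G_1$. Also $I_S\le(1-\eta)I$ for some $\eta\asymp\eta_k$ with $\eta\le1/2$. So $y_S$ is a linear randomization of $\mathscr G_{1-\eta}$, and Lemma 6 gives

$$\Delta(S)\gtrsim\min(1,\eta_kd_k^{1/2}).\tag{21}$$

For imputation, the $M$ conditional laws given $y_S$ are separated in total variation by at least $2\epsilon$, where $\epsilon\asymp\min\{1,(\eta_kd_k)^{1/2}\}$. Given an imputation kernel, decode $f$ by the conditional law closest to it. This decoder uses only $y_S$. It errs with average probability at least $1/4$, by Fano's inequality if $M\ge3$ and by Pinsker's if $M=2$. When it errs, the kernel is at distance at least $\epsilon$ from the true conditional law. The distance between the joint laws is the expected conditional distance, so

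$$\Delta_I(S)\gtrsim\min\{1,(\eta_kd_k)^{1/2}\}.\tag{22}$$

For $p\ge2$, the bound on $\Delta_L$ follows from (21). Let $p<2$, and suppose a linear kernel has error $\epsilon$ below a small constant. It induces a linear kernel $X\mapsto\Gamma X+\xi$ that takes $N(\theta,\mathrm{Id}/(1-\eta))$ to within $\epsilon$ of $N(\theta,\mathrm{Id})$. This holds at $0$ and at each $cb_k\phi_l$, since these points lie in $\mathscr F$.

Testing half-spaces shows that the output mean is within $O(\epsilon)$ of $\theta$ at these points. Since $I(\sum\theta_l\phi_l)\asymp|\theta|^2$, we get, in the Frobenius norm,

$$\|\Gamma-\mathrm{Id}\|_F\lesssim\epsilon\sqrt{k'}/b_k.$$

Let $V$ be the output covariance. The inequality $\mathrm{TV}(N(0,V),N(0,\mathrm{Id}))\gtrsim\min(1,\|V-\mathrm{Id}\|_F)$ of Devroye, Mehrabian and Reddad (2018) gives $\|V-\mathrm{Id}\|_F\lesssim\epsilon$. Since $V\ge\Gamma\Gamma^T/(1-\eta)$,

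$$\frac{k'(1-C\epsilon/b_k)_+^2}{1-\eta}\le\operatorname{tr}V\le k'+C\epsilon\sqrt{k'}.$$

Thus $\eta\lesssim\epsilon(b_k^{-1}+k^{-1/2})$, and

$$\Delta_L(S)\gtrsim\min\{1,\eta_k\min(k,b_k^2)^{1/2}\}.$$

Maximize the three bounds over $k$ and apply (17). □

**6.4. Proof of Theorem 2(ii).** The errors $2^{\alpha/2}\xi_{2t}$ have spectral density

$$2^{-\beta}\{g_H(\lambda/2)+g_H(\pi-|\lambda|/2)\}=c_H|\lambda|^{-\beta}+O(1),$$

which satisfies (2). The corresponding regression is the even subsample $S$ of a regression with $2n$ points and errors $2^{\alpha/2}\xi_t$. Apply Lemma 5 to this larger regression, with $m=2$.

The $2n$ increments of (5) give the larger regression with averages in place of point values. They therefore have information $I(\bar h)$. On the span in Lemma 5, $|\bar h-h|\lesssim|h|/\ell$, and $|Qh|\lesssim\ell^{-\beta}|h|$ by (20). Hence

$$|I(\bar h)-I(h)|\lesssim(\ell^{-1-\beta}+\ell^{-2})|h|^2\lesssim I(h)/\ell .$$

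For large $\ell_0$ this is at most half of $\Lambda(h)\gtrsim\ell^{-\beta}I(h)$. So $I_S(h)\le(1-c\eta_k)I(\bar h)$, and the proof of (21) gives $\Delta_n\gtrsim\min(1,\eta_kd_k^{1/2})$ for every $k$. Now apply (17).

If $\sigma\le\alpha/(4\beta)$, the choice $k=K_0$ bounds $\Delta_n$ away from 0, also for borderline $a$. If $\sigma>\alpha/(4\beta)$, all powers of $n$ in (4) with $\nu=1$ are positive, and part (i) gives $\Delta_n\to0$. This proves the last assertion of the theorem. □

## 7. Discussion.

**7.1. Cross-validation.** The method of Wang (1996) trains on one residue class modulo $m=2^{l_n}$ and validates on another. Nason (1996) uses $m=2$. Under (2) and (3), Theorem 1 quantifies both sides of the choice of $l_n$.

For nonborderline $a$, a single training sample is asymptotically as informative as all the data exactly when $2^{l_n}=o(m_1)$. This can allow $l_n$ to be a multiple of $\log n$.

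If $2^{l_n}=o(m_{1/2})$, all the validation samples can be fabricated from that training sample. No test, even one that knows $f$ and sees the training data, can asymptotically distinguish the fabricated samples from real ones. For fixed $l_n$, this happens if and only if $\sigma>\alpha/(2\beta)$, by (16), (17) and (22) at $k=K_0$. At the value $\alpha=1/2$ of Wang's simulations, it happens for every class satisfying (3). So the reduced correlation between training and validation observations does not mean that the latter carry new information about $f$. This does not by itself determine the risk of the cross-validated threshold.

**7.2. Scope.** The reconstruction kernels depend on $g$ and $\mathscr F$. The lower bounds allow this knowledge, so they also apply to procedures that lack it. We have not treated non-Gaussian errors, subsamples chosen from the data, or the exact logarithmic factors at the borderline values.
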